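# Convergence criteria for an anchored extragradient scheme with vanishing step sizes for equilibrium problems, variational inequalities and strictly pseudo-contractive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a scheme of Enyi and Iyiola in a real Hilbert space. It combines finitely many monotone equilibrium problems, a strictly pseudo-contractive mapping, extragradient steps $\lambda_n\to0$ for a monotone Lipschitz mapping $A$, and nonsummable anchor weights $\alpha_n\to0$. The equilibrium and fixed point problems are assumed to share a solution.

For strongly monotone $A$, we prove that the iterates are relatively compact in norm, and we give a necessary and sufficient condition for convergence on each individual problem. This corrects the original theorem, and it needs no solution shared with the variational inequality.

For merely monotone $A$ in finite dimension at least two, we determine which of these parameter sequences give convergence on every problem with a common solution, and which give the common solution nearest to the anchor. The latter criterion stays necessary in $\ell^2$ but is not sufficient there. The condition $\alpha_n=o(\lambda_n^2)$ is sufficient in every Hilbert space.

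**Keywords:** Equilibrium problem; Variational inequality; Strictly pseudo-contractive mapping; Extragradient method; Vanishing step sizes.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_Q$ is the metric projection onto a closed convex set $Q$. For $F:C\times C\to\mathbb R$, $A:C\to H$ and $Q\subset C$, put
$$EP(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\},$$
$$VI(Q,A)=\{x\in Q:\langle Ax,y-x\rangle\ge0\ \ \forall y\in Q\}.$$

**Definition 1.1** Let $0\le\kappa<1$. We call $T:C\to C$ *$\kappa$-strictly pseudo-contractive* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2\qquad(x,y\in C).$$

**Definition 1.2** Let $\mu\ge0$. We call $A$ *$\mu$-monotone* if $\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2$ on $C$. This means *monotone* for $\mu=0$ and *strongly monotone* for $\mu>0$. If $\langle Ax-Ay,x-y\rangle\ge\zeta\|Ax-Ay\|^2$ for some $\zeta>0$, then $A$ is *inverse-strongly monotone*.

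By a *problem* we mean the following data:

- the set $C$ and points $u,x_1\in C$;
- bifunctions $F_1,\dots,F_m$, $m\ge1$, satisfying (A1)–(A4) of Section 2;
- a $\kappa$-strictly pseudo-contractive $T:C\to C$, with $S=\sigma I+(1-\sigma)T$ for some $\sigma\in[\kappa,1)$;
- a $\mu$-monotone, $L$-Lipschitz mapping $A:C\to H$.

We put
$$D=\mathrm{Fix}(T)\cap\bigcap_{k=1}^mEP(F_k),\qquad \Omega=D\cap VI(C,A),$$
and we always assume $D\ne\emptyset$. With $T_r^F$ denoting the resolvent of $F$, Enyi and Iyiola [11] proposed the scheme
$$\begin{cases}u_n=T^{F_m}_{r_{m,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\\ y_n=P_C(u_n-\lambda_nAu_n),\\ q_n=P_C(u_n-\lambda_nAy_n),\\ x_{n+1}=(1-\beta_n)x_n+\beta_nSq_n-\alpha_n(x_n-u).\end{cases}\tag{1}$$
The following conditions are in force in the whole paper:

- (C1) $\alpha_n\ge0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $\beta_n\in(0,1)$ and $0<\liminf\beta_n\le\limsup\beta_n<1$;
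- (C3) $\lambda_n>0$ and $\lambda_n\to0$;
- (C4) $r_{k,n}>0$ and $\liminf_n r_{k,n}>0$ for each $k$.

Theorem 3.1 of [11] asserts that $x_n\to P_\Omega u$ if, in addition, $A$ is strongly monotone, $\Omega\neq\emptyset$, $\lambda_n<1/L$ and $r_{k,n+1}-r_{k,n}\to0$. This needs a correction. Take $C=H=\mathbb R$, $F_k=0$, $A=T=I$, $u=1$, $\beta_n=\frac12$ and $\alpha_n=\lambda_n=\frac1{n+1}$. Then $\Omega=\{0\}$, but $x_n\to\frac23$. Step 7 of that proof requires $(q_n-u_n)/\lambda_n\to0$, which does not follow from $q_n-u_n\to0$.

Three lines of earlier work are relevant.

1. Korpelevich's method [14] was combined with fixed point problems by Nadezhkina and Takahashi [18], and with strong convergence by Maingé [16]. Their steps stay away from zero. So do the step in the anchored method of Boţ and Chenchene [3] and the resolvent parameters in Uba's recent scheme for countable families [19].
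2. Yamada's hybrid steepest descent method [20] and its extensions (see [7]) use vanishing steps for one fixed strongly monotone mapping.
3. The closest work is on hierarchical problems, where two vanishing terms compete; see Maingé and Moudafi [17] and Cianciaruso, Marino, Muglia and Yao [8]. There the ratio of the two weights has a limit, and the variation of the parameters is restricted. When the anchor is the weaker term, the limit is identified under an error bound. A related qualification condition appears in [1].

We assume no limiting ratio, variation condition or error bound. Instead we use sums over intervals of indices, a device from stochastic approximation [15].

**Definition 1.3** For a finite interval $J\subset\mathbb N$ and a sequence $b=\{b_n\}$, write $b(J)=\sum_{n\in J}b_n$. Intervals $J_j$ *escape* if $\min J_j\to\infty$. Put $h_n=\alpha_n+\beta_n\lambda_n$.

(i) Let $\Theta\subset[0,1]$ be the set of limits of $\alpha(J_j)/h(J_j)$ along escaping intervals with $\inf_jh(J_j)>0$. Put $\theta^-=\inf\Theta$ and $\theta^+=\sup\Theta$.

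(ii) For $b_n\ge0$, write $\alpha\prec b$ if $\alpha(J_j)\to0$ whenever the $J_j$ escape and $b(J_j)$ is bounded.

If $\alpha_n/h_n\to\theta$, then $\theta^\pm=\theta$. If $\alpha_n=o(b_n)$, then $\alpha\prec b$.

Theorem 3.1 covers the case $\mu+\theta^->0$, which contains the setting of [11]. It shows that (1) behaves in norm as if $P_D$ were available, and it decides convergence from $\theta^-$ and $\theta^+$. Theorems 3.2 and 3.3 treat monotone $A$. In finite dimension at least two, the scheme converges on all problems with $\Omega\ne\emptyset$ exactly when $\theta^-=\theta^+>0$ or $\alpha\prec\lambda^2$. Theorem 3.4 shows that in $\ell^2$ the condition $\alpha\prec\lambda^2$ no longer guarantees the limit $P_\Omega u$.

To our knowledge, the compactness result and these characterizations are new. The special case $\alpha_n=o(\lambda_n^2)$ is close to the arguments of [16].

## 2 Preliminaries

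The conditions on a bifunction $F$ are those of [2]:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** [2, 9] *For $x\in H$ and $r>0$, exactly one point $z=T_r^Fx\in C$ satisfies $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive, and its fixed point set is the closed convex set $EP(F)$.*

**Lemma 2.2** [6] *The mapping $S$ is nonexpansive and $\mathrm{Fix}(S)=\mathrm{Fix}(T)$. Hence this set is closed and convex, and by demiclosedness it contains $w$ whenever $w_j\rightharpoonup w$ in $C$ and $w_j-Sw_j\to0$.*

**Lemma 2.3** (Minty; see [12]) *Let $Q$ be nonempty, closed and convex, and let $B:Q\to H$ be monotone and Lipschitz. A point $z\in Q$ lies in $VI(Q,B)$ if and only if $\langle By,y-z\rangle\ge0$ for all $y\in Q$. The set $VI(Q,B)$ is closed and convex, and it is a singleton if $B$ is strongly monotone.*

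We often use the fact that $w_j\rightharpoonup w$ implies
$$\|w_j-z\|^2=\|w_j-w\|^2+\|w-z\|^2+o(1)\qquad(z\in H).\tag{2}$$

**Lemma 2.4** *If $\alpha\prec b$, then $\sum b_n=\infty$. Moreover, $\alpha\prec\lambda$ if and only if $\theta^+=0$.*

**Proof.** The first claim follows from $\sum\alpha_n=\infty$.

If escaping intervals satisfy $\lambda(J_j)\le M$ and $\alpha(J_j)\ge\varepsilon>0$, then $\theta^+\ge\varepsilon/(\varepsilon+M)$. Conversely, let $\alpha\prec\lambda$. An interval $J$ with large minimum splits into at most $h(J)+1$ intervals whose $h$-sums are at most $2$. Their $\lambda$-sums are bounded by (C2), so their $\alpha$-sums are uniformly small. Thus $\alpha(J)\le o(1)(h(J)+1)$ as $\min J\to\infty$, and $\theta^+=0$. ∎

For $\theta\in[0,1]$ put
$$B_\theta x=(1-\theta)Ax+\theta(x-u),\qquad B^{(n)}=B_{\alpha_n/h_n},\qquad\gamma_n=\alpha_n+\mu\beta_n\lambda_n.$$
Then $h_nB^{(n)}$ is $\gamma_n$-monotone. If $\mu+\theta>0$, we write $VI(D,B_\theta)=\{p_\theta\}$. In particular $p_1=P_Du$.

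If $\mu+\theta^->0$, then $\omega:=\min\{1,\theta^-+\mu(1-\theta^-)\}$ is positive, and
$$\liminf_j\frac{\gamma(J_j)}{h(J_j)}\ge\omega\quad\text{whenever the $J_j$ escape and }\inf_jh(J_j)>0.\tag{3}$$

**Lemma 2.5** *Let $\mu+\theta^->0$. Suppose that $a_n,b_n\ge0$ and $a_{n+1}\le(1-\gamma_n/2+Mh_n^2)a_n+h_nb_n$ for large $n$. If $\{b_n\}$ is bounded, so is $\{a_n\}$. If $b_n\to0$, then $a_n\to0$.*

**Proof.** Cut a tail of $\mathbb N$ into intervals $J=[i,l)$ with $1\le h(J)\le2$. Far out, (3) and $h_n\to0$ give
$$a_l\le e^{-\omega/4}a_i+4\max_Jb_n,\qquad \max_Ja_n\le2a_i+4\max_Jb_n.$$
Both claims follow. ∎

From now on, estimates are made for large $n$, so that $\alpha_n+\beta_n\le1$ and $\lambda_n(L+\mu)\le\frac14$. Put $G_n^0=I$, $G_n^k=T^{F_k}_{r_{k,n}}G_n^{k-1}$, and
$$v_n=(1-\beta_n)x_n+\beta_nSq_n,\qquad d_n(z)=\|x_n-z\|^2-\|v_n-z\|^2,$$
$$E_n=\sum_{k=1}^m\|G_n^kx_n-G_n^{k-1}x_n\|^2+\|u_n-y_n\|^2+\|x_n-Sq_n\|^2.$$
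Since $\|q_n-y_n\|\le\lambda_nL\|u_n-y_n\|$,
$$G_n^kx_n,\ u_n,\ y_n,\ q_n,\ v_n\ \text{ all lie within }(m+2)\sqrt{E_n}\text{ of }x_n.\tag{4}$$

**Lemma 2.6** *(i) There is $c>0$ such that, for all $z\in D$,*
$$d_n(z)\ge3cE_n+2\beta_n\lambda_n\langle Ay_n,y_n-z\rangle.\tag{5}$$
*The last term is nonnegative if $z\in\Omega$.*

*(ii) If $\Omega\ne\emptyset$ or $\mu+\theta^->0$, then $\{x_n\}$ is bounded.*

*(iii) Let $\{x_n\}$ and $D_0\subset D$ be bounded. There is $M$ such that, for all $z\in D_0$,*
$$\big|\,\|x_n-z\|^2-\|x_{n+1}-z\|^2-d_n(z)\big|\le M\alpha_n,\tag{6}$$
$$\|x_{n+1}-z\|^2\le(1-2\gamma_n)\|x_n-z\|^2-2h_n\langle B^{(n)}z,x_n-z\rangle-2cE_n+Mh_n^2,\tag{7}$$
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2cE_n+Mh_n.\tag{8}$$
*If also $z\in\Omega$, then*
$$\|x_{n+1}-z\|^2\le(1-2\alpha_n)\|x_n-z\|^2+2\alpha_n\langle u-z,x_n-z\rangle+M\alpha_n^2.\tag{9}$$

**Proof.** (i) We begin with the usual extragradient estimate [14, 18]. For $z\in C$, the projection inequality for $q_n$ gives
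$$\begin{aligned}\|q_n-z\|^2\le{}&\|u_n-z\|^2-\|u_n-y_n\|^2-\|y_n-q_n\|^2\\&+2\langle u_n-\lambda_nAy_n-y_n,q_n-y_n\rangle-2\lambda_n\langle Ay_n,y_n-z\rangle.\end{aligned}$$
By the projection inequality for $y_n$, the first inner product is at most $\lambda_nL\|u_n-y_n\|\|q_n-y_n\|$. Therefore
$$\|q_n-z\|^2\le\|u_n-z\|^2-\tfrac12\|u_n-y_n\|^2-2\lambda_n\langle Ay_n,y_n-z\rangle.\tag{10}$$
For $z\in D$, Lemmas 2.1 and 2.2 give
$$\|u_n-z\|^2\le\|x_n-z\|^2-\sum_k\|G_n^kx_n-G_n^{k-1}x_n\|^2,$$
$$\|v_n-z\|^2\le(1-\beta_n)\|x_n-z\|^2+\beta_n\|q_n-z\|^2-\beta_n(1-\beta_n)\|x_n-Sq_n\|^2.$$
This proves (5) with $3c=\frac12\inf\beta_n(1-\beta_n)$. For $z\in\Omega$ we have $\langle Ay_n,y_n-z\rangle\ge\langle Az,y_n-z\rangle\ge0$.

(ii) If $z\in\Omega$, then $\|q_n-z\|\le\|x_n-z\|$. Hence $\|x_{n+1}-z\|\le(1-\alpha_n)\|x_n-z\|+\alpha_n\|u-z\|$, and $\{x_n\}$ is bounded.

In the other case fix $z\in D$. Compute $\tilde y_n,\tilde q_n$ from $u_n$ with $A-Az$ in place of $A$. Then $\|q_n-\tilde q_n\|\le2\lambda_n\|Az\|$, and (10) gives
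$$\|\tilde q_n-z\|^2\le\|u_n-z\|^2-2\lambda_n\mu\big(\|u_n-\tilde y_n\|^2+\|\tilde y_n-z\|^2\big)\le(1-\lambda_n\mu)\|u_n-z\|^2.$$
Thus $\|x_{n+1}-z\|\le(1-\gamma_n/2)\|x_n-z\|+h_n(\|u-z\|+2\|Az\|)$, and Lemma 2.5 applies.

(iii) All the auxiliary sequences are bounded, and
$$\|x_{n+1}-z\|^2=\|x_n-z\|^2-d_n(z)-2\alpha_n\langle x_n-u,v_n-z\rangle+\alpha_n^2\|x_n-u\|^2.$$
This gives (6). By (4) and $\mu$-monotonicity,
$$\langle x_n-u,v_n-z\rangle\ge\|x_n-z\|^2+\langle z-u,x_n-z\rangle-M\sqrt{E_n},$$
$$\langle Ay_n,y_n-z\rangle\ge\mu\|x_n-z\|^2+\langle Az,x_n-z\rangle-M\sqrt{E_n}.$$
Insert these bounds and (5), and use $2Mh_n\sqrt{E_n}\le cE_n+M^2h_n^2/c$. After enlarging $M$ we obtain (7), and then (8). For $z\in\Omega$, discard the last term of (5). The same computation then gives (9). ∎

**Lemma 2.7** *Let $\{x_n\}$ be bounded.*

*(i) Suppose $x_{n_j}\rightharpoonup w$. If $E_{n_j}\to0$, then $w\in D$. If $E_{n_j}/\lambda_{n_j}^2\to0$, then $w\in\Omega$.*

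*(ii) Suppose $x_n\to z$. Then $u_n,y_n,q_n\to z$, and $z\in VI(D,B_\theta)$ for every $\theta\in[\theta^-,\theta^+]$.*

**Proof.** (i) By (4) and Lemma 2.2, $w\in\mathrm{Fix}(T)$. The resolvent inequality, (A2) and (C4) give $\limsup_jF_k(y,G^k_{n_j}x_{n_j})\le0$ for $y\in C$. Hence $F_k(y,w)\le0$ by (A4). For $y^t=ty+(1-t)w$ with $0<t\le1$, it follows that $0=F_k(y^t,y^t)\le tF_k(y^t,y)$. By (A3), $w\in EP(F_k)$.

For $y\in C$, the projection inequality for $y_n$ gives
$$\langle Ay,y-y_n\rangle\ge\langle Ay_n,y-y_n\rangle\ge-(L+\lambda_n^{-1})\sqrt{E_n}\,\|y-y_n\|.$$
The second claim now follows from Lemma 2.3.

(ii) By (8), $E_n\to0$. So $z\in D$ and $u_n,y_n,q_n\to z$. For fixed $y\in D$, (7) gives
$$2h_n\langle B^{(n)}y,z-y\rangle\le\|x_n-y\|^2-\|x_{n+1}-y\|^2+o(h_n).$$
Sum over intervals $J_j$ that define some $\theta\in\Theta$, and divide by $h(J_j)$. In the limit, $\langle B_\theta y,z-y\rangle\le0$. This expression is affine in $\theta$, so the inequality holds on $[\theta^-,\theta^+]$. Apply Lemma 2.3. ∎

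## 3 Main Results

**Theorem 3.1** *Assume (C1)–(C4), $D\ne\emptyset$ and $\mu+\theta^->0$. The set $\Omega$ may be empty. Then the sequence generated by (1) has the following properties.*

*(a) It is relatively compact in norm, and $\operatorname{dist}(x_n,D)\to0$.*

*(b) If $z_1\in D$ and*
$$z_{n+1}=P_D\big(z_n-\beta_n\lambda_nAz_n-\alpha_n(z_n-u)\big),\tag{11}$$
*then $\|x_n-z_n\|\to0$.*

*(c) It converges, weakly or strongly, if and only if $p_{\theta^-}=p_{\theta^+}$. In that case $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ and $\{q_n\}$ converge strongly to this point.*

**Proof.** The argument has six steps. Constants $M$ may change from line to line, but they never depend on the numbers $\delta,\eta$ used below.

**Step 1: Boundedness.** The sequence $\{x_n\}$ is bounded by Lemma 2.6. For fixed $z\in D$,
$$\begin{aligned}\|z_{n+1}-z\|&\le\|z_n-z-h_n(B^{(n)}z_n-B^{(n)}z)\|+h_n\|B^{(n)}z\|\\&\le(1-\gamma_n+Mh_n^2)\|z_n-z\|+Mh_n.\end{aligned}$$
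By Lemma 2.5, $\{z_n\}$ is bounded. Hence $\|z_{n+1}-z_n\|\le Mh_n$. Let $D_0$ be the intersection of $D$ with a closed ball containing all $x_n$, $P_Dx_n$ and $z_n$.

**Step 2: Good and bad indices.** Call $n$ *good* if $E_n\le\sqrt{h_n}$, and *bad* otherwise. By Lemma 2.7, weak cluster points along good indices lie in $D_0$. For large bad $n$, (7) gives
$$\|x_{n+1}-z\|^2\le(1-2\gamma_n)\|x_n-z\|^2-c\sqrt{h_n}\qquad(z\in D_0).\tag{12}$$
If escaping intervals $J_j$ consist of bad indices, then $\sum_{J_j}\sqrt{h_n}\le M$, and so $h(J_j)\to0$. Since $\sum h_n=\infty$, there are infinitely many good indices.

**Step 3: Along good indices, weak convergence implies strong convergence.** Let $\rho^*$ be the supremum of all limits
$$\rho=\lim_j\|x_{n_j}-w\|^2,\qquad\text{where the } n_j\to\infty\text{ are good and } x_{n_j}\rightharpoonup w.$$
This number is finite, and we show that it is zero.

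Fix $\delta,\eta>0$ and one such sequence. By (2),
$$\rho\le\lim_j\|x_{n_j}-z\|^2\qquad\text{for every }z\in H.\tag{13}$$
By Step 2 and $h_n\to0$, there are good indices $i_j\to\infty$ for which $J_j=[i_j,n_j)$ satisfies $h(J_j)\to\delta$. Passing to a subsequence, assume that $x_{i_j}\rightharpoonup z\in D_0$ and that $\lim\|x_{i_j}-z\|^2$ exists. This limit is at most $\rho^*$.

The function
$$g(x)=|\langle Az,x-z\rangle|+|\langle z-u,x-z\rangle|$$
is weakly continuous, and $|\langle B^{(n)}z,x-z\rangle|\le g(x)\le M\|x-z\|$. After a further extraction, one of the following cases holds for every $j$.

*Case 1: $g(x_n)\le\eta$ for every good $n\in J_j$.* Use (7) at good indices and (12) at bad ones. For all $n\in J_j$ we get
$$\|x_{n+1}-z\|^2\le e^{-2\gamma_n}\|x_n-z\|^2+2\eta h_n+Mh_n^2.$$
By (3) and (13), $\rho\le e^{-2\omega\delta}\rho^*+2\eta\delta$.

*Case 2: $g(x_{l_j})>\eta$ for some good $l_j\in J_j$.* We may assume that $x_{l_j}\rightharpoonup z'\in D_0$. Then $g(z')\ge\eta$, so $\|z'-z\|\ge\eta/M$. Apply (8) with $z$ on $[i_j,l_j)$, and then (2):
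$$\limsup_j\|x_{l_j}-z'\|^2\le\rho^*+M\delta-\eta^2/M^2.$$
Now apply (8) with $z'$ on $[l_j,n_j)$. By (13), $\rho\le\rho^*+2M\delta-\eta^2/M^2$.

Taking the supremum over all sequences gives
$$\rho^*\le\max\big\{e^{-2\omega\delta}\rho^*+2\eta\delta,\ \ \rho^*+2M\delta-\eta^2/M^2\big\}.$$
For fixed $\eta$ and small $\delta$, the second entry is less than $\rho^*$. Hence $(1-e^{-2\omega\delta})\rho^*\le2\eta\delta$. Letting $\delta\to0$ gives $\rho^*\le\eta/\omega$. As $\eta$ is arbitrary, $\rho^*=0$.

**Step 4: Proof of (a).** Let $n_j\to\infty$, and let $i_j$ be the last good index not exceeding $n_j$. By Step 3, $x_{i_j}\to z\in D_0$ along a subsequence. By (8) and (12),
$$\|x_{n_j}-z\|^2\le\|x_{i_j}-z\|^2+Mh_{i_j}\to0.$$
This proves (a). Taking $z=P_Dx_n$ in (8), we also obtain $E_n\to0$, and therefore $x_{n+1}-x_n\to0$.

**Step 5: Proof of (b).** Put $\nu_n=z_n-h_nB^{(n)}z_n-z_{n+1}$. Then $\|\nu_n\|\le Mh_n$, and $\langle\nu_n,y-z_{n+1}\rangle\le0$ for $y\in D$. Thus
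$$\langle\nu_n,x_{n+1}-z_{n+1}\rangle\le Mh_n\operatorname{dist}(x_{n+1},D)=o(h_n).$$
It follows that
$$\begin{aligned}\|x_{n+1}-z_{n+1}\|^2&\le\|x_{n+1}-z_n\|^2+2\langle z_n-z_{n+1},x_{n+1}-z_{n+1}\rangle\\&\le\|x_{n+1}-z_n\|^2+2h_n\langle B^{(n)}z_n,x_n-z_n\rangle+o(h_n).\end{aligned}$$
Insert (7) with $z=z_n$. The inner products cancel, leaving
$$\|x_{n+1}-z_{n+1}\|^2\le(1-2\gamma_n)\|x_n-z_n\|^2+o(h_n).$$
Lemma 2.5 proves (b).

**Step 6: Proof of (c).** By (a), weak and strong convergence are equivalent. Lemma 2.7(ii) gives the necessity of $p_{\theta^-}=p_{\theta^+}$.

Conversely, let $p=p_{\theta^-}=p_{\theta^+}$. Then $\langle B_\theta p,y-p\rangle\ge0$ for all $y\in D$ and $\theta\in[\theta^-,\theta^+]$. From (11),
$$\|z_{n+1}-p\|^2-\|z_n-p\|^2\le-2\gamma_n\|z_n-p\|^2-2h_n\langle B^{(n)}p,z_n-p\rangle+Mh_n^2.$$
Fix $\delta\in(0,1)$, and cut $\mathbb N$ into intervals $J_j=[i_j,i_{j+1})$ with $h(J_j)\to\delta$. For large $j$ we have $\|z_n-z_{i_j}\|\le M\delta$ on $J_j$. Put $a_j=\|z_{i_j}-p\|^2$ and $\theta_j=\alpha(J_j)/h(J_j)$. Summation over $J_j$ gives
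$$a_{j+1}\le(1-2\gamma(J_j))a_j-2h(J_j)\langle B_{\theta_j}p,z_{i_j}-p\rangle+M\delta^2.$$
All cluster points of $\{\theta_j\}$ lie in $[\theta^-,\theta^+]$, so the inner product has nonnegative lower limit. By (3),
$$a_{j+1}\le(1-\omega\delta)a_j+M\delta^2+o(1).$$
Hence $\limsup a_j\le M\delta/\omega$, and so $\limsup\|z_n-p\|\le M\sqrt\delta$. Since $\delta$ is arbitrary, $z_n\to p$. Part (b) and Lemma 2.7(ii) finish the proof. ∎

The next theorem reaches the remaining case $\mu=\theta^-=0$.

**Theorem 3.2** *Assume (C1)–(C4) and $\Omega\ne\emptyset$. Suppose that one of the following holds:*

*(a) $\alpha_n=o(\lambda_n^2)$;*

*(b) $\dim H<\infty$ and $\alpha\prec\lambda^2$;*

*(c) $A$ is inverse-strongly monotone and $\alpha\prec\lambda$.*

*Then $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ and $\{q_n\}$ converge strongly to $x^*=P_\Omega u$.*

**Proof.** The sequence $\{x_n\}$ is bounded by Lemma 2.6. Fix $\varepsilon>0$ and put
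$$X=\{n:\langle u-x^*,x_n-x^*\rangle>\varepsilon\}.$$
By the projection inequality, no weak cluster point along $X$ belongs to $\Omega$.

**Step 1: A reference point.** Let $\Omega_0$ be the intersection of $\Omega$ with the closed convex hull of $\{x^*,x_1,x_2,\dots\}$. This set is bounded and separable. Choose a dense sequence $\{w_i\}$ in it, and put
$$\bar w=\sum_{i\ge1}2^{-i}w_i\in\Omega_0,\qquad d_n=d_n(\bar w).$$
The point $\bar w$ plays a role like that of the weak internal points of Dye and Reich [10]. Since $d_n(\cdot)$ is affine, continuous and nonnegative on $\Omega$, we have $0\le d_n(w_i)\le2^id_n$. By (5) and (6),
$$3cE(J)\le d(J)\le M(1+\alpha(J)).\tag{14}$$

Suppose that escaping intervals $J_j$ satisfy $\alpha(J_j)\to0$ and $d(J_j)\to0$. Then, for any $n_j,l_j\in J_j$,
$$\|x_{l_j}-z\|^2-\|x_{n_j}-z\|^2\to0\qquad(z\in\Omega_0).\tag{15}$$
For $z=w_i$ this follows from (6). It extends to $\Omega_0$ because the expression is Lipschitz in $z$, uniformly in $j$.

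**Step 2: A lower bound in cases (b) and (c).** Put $b_n=\lambda_n^2$ in case (b), and $b_n=\lambda_n$ in case (c). Let $J(n)$ be the shortest interval starting at $n$ with $b(J(n))\ge1$. It exists by Lemma 2.4, and $\alpha(J(n))\to0$. We claim that there is $\eta>0$ with
$$d(J(n))\ge\eta\qquad\text{for all large }n\in X.\tag{16}$$

Otherwise there are $n_j\to\infty$ in $X$ with $d(J(n_j))\to0$ and $x_{n_j}\rightharpoonup w$. By (14), $E(J(n_j))\to0$, so $w\in D$. We derive the contradiction $w\in\Omega$.

In case (b), there are $l_j\in J(n_j)$ with $E_{l_j}/\lambda_{l_j}^2\to0$. By Lemma 2.7 and finite dimensionality, we may assume that $x_{l_j}\to z\in\Omega_0$. Then (15) gives $x_{n_j}\to z$, so $w=z\in\Omega$.

In case (c), fix $\delta\in(0,1)$. Sum (5), with $z=\bar w$, over the shortest initial part of $J(n_j)$ whose $\lambda$-sum is at least $\delta$. We find $l_j\in J(n_j)$ such that
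$$\lambda([n_j,l_j))<\delta,\qquad\langle Ay_{l_j},y_{l_j}-\bar w\rangle\to0.$$
Along a subsequence, $x_{l_j}$ and $y_{l_j}$ converge weakly to some $z\in D$.

We identify $z$ by an argument of demipositivity type (compare [5]). We have
$$\langle Ay_{l_j},y_{l_j}-\bar w\rangle\ge\zeta\|Ay_{l_j}-A\bar w\|^2+\langle A\bar w,y_{l_j}-\bar w\rangle,$$
and both terms on the right are nonnegative. So $Ay_{l_j}\to A\bar w$ and $\langle A\bar w,z-\bar w\rangle=0$. For $y\in C$, monotonicity gives
$$\langle Ay,y-z\rangle\ge\lim_j\langle Ay_{l_j},y-y_{l_j}\rangle=\langle A\bar w,y-\bar w\rangle\ge0.$$
Thus $z\in\Omega_0$ by Lemma 2.3.

The function $f(x)=\|x-w\|^2-\|x-z\|^2$ is affine and continuous. By (8) with the point $w$, and by (15),
$$f(x_{l_j})-f(x_{n_j})\le M\delta+o(1).$$
In the limit, $2\|z-w\|^2=f(z)-f(w)\le M\delta$. Since $\delta$ is arbitrary and $\Omega$ is closed, $w\in\Omega$. This proves (16).

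**Step 3: $\alpha(X\cap J_j)\to0$ for escaping intervals with $\alpha(J_j)\le2$.** In case (a), Lemma 2.7(i) gives $\eta>0$ with $E_n\ge\eta\lambda_n^2$ for large $n\in X$. By (14), the sums $\sum_{X\cap J_j}\lambda_n^2$ are bounded, and the claim follows.

In cases (b) and (c), cover $X\cap J_j$ from left to right by intervals $J(n)$, starting each one at the first element not yet covered. These intervals are disjoint, and all except possibly the last lie in $J_j$. By (14) and (16), their number is bounded independently of $j$. Their $\alpha$-sums tend to zero uniformly, which proves the claim.

**Step 4: Conclusion.** Let $\rho=\limsup\|x_n-x^*\|^2$ be attained along $\{n_j\}$. Choose escaping intervals $J_j=[i_j,n_j)$ with $1\le\alpha(J_j)\le2$. Iterate (9) over $J_j$ with $z=x^*$. By Step 3,
$$\rho\le e^{-2}\rho+4\varepsilon.$$
As $\varepsilon$ is arbitrary, $\rho=0$. Lemma 2.7(ii) handles the other three sequences. ∎

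We turn to necessary conditions.

**Theorem 3.3** *Let $\dim H\ge2$, and fix parameters satisfying (C1)–(C4).*

*(i) If $\{x_n\}$ converges weakly for every problem with $\Omega\ne\emptyset$, then*
$$\theta^-=\theta^+>0\qquad\text{or}\qquad\alpha\prec\lambda^2.$$
*If moreover the limit is always $P_\Omega u$, then $\alpha\prec\lambda^2$. Both converses hold when $\dim H<\infty$.*

*(ii) We have $x_n\to P_\Omega u$ for every problem with $\Omega\neq\emptyset$ and inverse-strongly monotone $A$ if and only if $\alpha\prec\lambda$. The same holds for the class of strongly monotone $A$.*

*(iii) The sequence $\{x_n\}$ converges for every problem with $VI(D,A)\ne\emptyset$ if and only if $\theta^-=\theta^+>0$. This holds for both weak and strong convergence.*

**Proof.** All sufficiency statements follow from Theorems 3.1 and 3.2, since a strongly monotone Lipschitz mapping is inverse-strongly monotone. In the examples below $F_k=0$, so that $u_n=P_Cx_n$, and $S=T$ is nonexpansive.

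**Step 1: A linear example.** Take $C=H$, $A=T=I$ and $u\ne0$. Then $\Omega=VI(D,A)=\{0\}$ and $p_\theta=\theta u$. By Theorem 3.1, convergence forces $\theta^-=\theta^+$, and convergence to $0$ forces $\theta^+=0$. Together with Lemma 2.4, this proves (ii). It also reduces (i) and (iii) to the case $\theta^+=0$, which we now assume.

We work in a plane $\mathbb R^2\subset H$, where weak and strong convergence agree. By Lemma 2.7(ii), any limit of $\{x_n\}$ lies in $VI(D,A)$.

**Step 2: Proof of (i).** Let $\Phi$ be the set of $1$-Lipschitz functions $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$. Under locally uniform convergence it is a compact metrizable space. Take
$$C=\mathbb R^2,\quad A(s,t)=(-t,s),\quad T(s,t)=(s,\varphi(t)),\quad u=x_1=(1,0).$$
Then $\Omega=\{0\}$. With $x_n=(s_n,t_n)$, the scheme reads
$$s_{n+1}=(1-\alpha_n-\beta_n\lambda_n^2)s_n+\beta_n\lambda_nt_n+\alpha_n,$$
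$$t_{n+1}=(1-\alpha_n-\beta_n)t_n+\beta_n\varphi\big((1-\lambda_n^2)t_n-\lambda_ns_n\big).$$
Each $x_n$ depends continuously on $\varphi$. By hypothesis, $\Lambda(\varphi)=\lim x_n$ exists for every $\varphi\in\Phi$. Baire's theorem on pointwise limits of continuous functions shows that $\Lambda$ has a point of continuity.

Let $\Phi_0$ consist of the functions in $\Phi$ that vanish near $0$, and $\Phi_1$ of those equal to the identity near $0$. Both sets are dense. Indeed, let $\pi$ be the projection onto $[-\eta,\eta]$. Then $\varphi(t-\pi t)$ and $\pi t+\varphi(t-\pi t)$ belong to $\Phi_0$ and $\Phi_1$ respectively, and they differ from $\varphi$ by at most $2\eta$.

For $\varphi\in\Phi_1$, the set $D$ contains a neighbourhood of $0$ in the plane. Since $\langle A\Lambda,y\rangle=\langle A\Lambda,y-\Lambda\rangle\ge0$ for all $y\in D$, we get $\Lambda(\varphi)=0$.

For $\varphi\in\Phi_0$ we have $D=\mathbb R\times\{0\}$. So $t_n\to0$, and eventually $t_{n+1}=(1-\alpha_n-\beta_n)t_n$. Hence $\sum|t_n|<\infty$. Define
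$$\xi_1=1,\qquad\xi_{n+1}=(1-\alpha_n-\beta_n\lambda_n^2)\xi_n+\alpha_n.$$
Eventually $|s_{n+1}-\xi_{n+1}|\le(1-\alpha_n)|s_n-\xi_n|+|t_n|$, so $s_n-\xi_n\to0$. Therefore $\xi=\lim\xi_n$ exists, and $\Lambda=(\xi,0)$ on all of $\Phi_0$.

Since $\Lambda$ has a point of continuity, $\xi=0$. For escaping intervals $J=[i,l)$ it follows that
$$\alpha(J)=\xi_l-\xi_i+\sum_{n\in J}(\alpha_n+\beta_n\lambda_n^2)\xi_n\le o(1)\big(1+\alpha(J)+\lambda^2(J)\big).$$
Hence $\alpha\prec\lambda^2$.

**Step 3: Proof of (iii).** Suppose that $\theta^+=0$ and that $\{x_n\}$ converges for all the problems in (iii). Take $C=[0,1]^2$, $A\equiv(0,1)$ and $u=x_1=0$. Let $a_j=0$ for even $j$ and $a_j=1$ for odd $j$, and put
$$Q_j=\{(s,t)\in C:\ t\ge1-2^{-j}+2^{-j-1}|s-a_j|\}\qquad(j\ge1).$$
These closed convex sets decrease, and each contains the top edge of $C$. The unique lowest point of $Q_j$ is $(a_j,1-2^{-j})$.

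Let $\varepsilon_1=\frac12$. Given $0<\varepsilon_i\le2^{-i}$ for $i\le j$, put
$$T_j=I-\sum_{i\le j}\varepsilon_i(I-P_{Q_i}).$$
This is a nonexpansive self-mapping of $C$ with fixed point set $Q_j$. Its iterates under (1) must converge to the lowest point of $Q_j$.

Choose $N_j\ge j$ such that the first coordinate of $x_{N_j}$ differs from $a_j$ by less than $\frac14$. By continuity, there is $\eta_j>0$ such that this remains true for every nonexpansive self-mapping within uniform distance $\eta_j$ of $T_j$. Set
$$\varepsilon_{j+1}=2^{-j-1}\min\{1,\eta_1,\dots,\eta_j\}.$$

The mapping $T=\lim T_j$ is within $\eta_j$ of $T_j$ for every $j$. Its fixed point set is nonempty and compact, so $VI(D,A)\ne\emptyset$. But the first coordinate of $x_{N_j}$ is below $\frac14$ for even $j$ and above $\frac34$ for odd $j$. This contradicts convergence. ∎

Finite dimensionality cannot be dropped from Theorem 3.2(b). The example uses rapidly separated scales, in the spirit of [13], and a product limit of the familiar Zeno type.

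**Theorem 3.4** *In $H=\ell^2$ there are parameters satisfying (C1)–(C4) and $\alpha\prec\lambda^2$, and a problem with linear $A$ and $T$ and $\Omega=\{0\}$, for which $\{x_n\}$ does not converge weakly to $0$.*

**Proof.** Let $w,f_1,f_2,\dots$ be an orthonormal basis, and let $e=\sum_k2^{-k}f_k$. Take $C=H$, zero bifunctions, $\beta_n=\frac12$, $u=x_1=w$, $S=T$, and
$$Ax=\langle x,w\rangle e-\langle x,e\rangle w,\qquad Tw=w,\qquad Tf_k=(1-\varepsilon_k)f_k,$$
where $0<\varepsilon_k\le1$. Then $A$ is skew, $D=\mathbb Rw$ and $\Omega=\{0\}$. Put $\varepsilon_1=1$. We choose the parameters in finite stages $k=2,3,\dots$, and fix $\varepsilon_k$ after stage $k$.

**Step 1: Approximating rotations.** Let $T_k$ be $T$ with $\varepsilon_l$ replaced by $0$ for $l\ge k$. Write $\sum_{l\ge k}2^{-l}f_l=s_kg_k$ with $\|g_k\|=1$ and $s_k>0$. Then $ks_k^2\le1$.

The space $V=\operatorname{span}\{w,f_1,\dots,f_{k-1},g_k\}$ is invariant under $A$ and $T_k$. With $T_k$ in place of $T$, a step of (1) is
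$$x\mapsto W(\lambda)x-\alpha(x-w),\qquad W(\lambda)=\tfrac12\big(I+T_k(I-\lambda A+\lambda^2A^2)\big).$$
Let $P$ be the orthogonal projection of $V$ onto $\Pi=\operatorname{span}\{w,g_k\}$. We claim that, for $t>0$,
$$W(t/N)^N\to\exp(-\tfrac t2PAP)\,P\quad\text{on }V\qquad(N\to\infty).\tag{17}$$

Indeed, $\|W(\lambda)\|\le1$ for small $\lambda$, by (10). Also, $W(0)$ is the identity on $\Pi$ and has norm $\varrho<1$ on $V\ominus\Pi$. So $x^i=W(\lambda)^ix$ satisfies $\|(I-P)x^i\|=O(\varrho^i+\lambda)$. Hence
$$Px^{i+1}=(I-\tfrac\lambda2PAP)Px^i+O(\lambda\varrho^i+\lambda^2).$$
For $\lambda=t/N$, the errors over $N$ steps add up to $O(1/N)$. This proves (17).

On $\Pi$, the operator $PAP$ is $s_k$ times a quarter turn. Therefore blocks of steps with $\alpha=0$ and arbitrarily small $\lambda$ approximate $RP$, for any prescribed rotation $R$ of $\Pi$.

**Step 2: Stage $k$.** Run the earlier stages with $T_k$. The resulting point lies in $V$. Apply an operator $RP$ that sends it to $\xi w$ with $\xi\ge0$. Put $a=k^{-2}$, and repeat the following cycle $k^2$ times:

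1. Take one step with $\alpha=a$ and $\lambda=0$.
2. Apply an operator $RP$ with $Rw=g_k$.
3. Take one step with $\alpha=0$ and $\lambda=k^{-1/2}$.
4. Apply an operator $RP$ that sends the current point to a nonnegative multiple of $w$.

In the third operation,
$$\|PW(\lambda)g_k\|\ge\langle W(\lambda)g_k,g_k\rangle=1-\frac{s_k^2}{2k}\ge1-a.$$
So a cycle replaces $\xi$ by a number at least $(1-a)\big((1-a)\xi+a\big)$. After $k^2=1/a$ cycles, the coefficient is at least $(1-a)^{2/a}\ge\frac1{16}$.

Now replace each $RP$ by a block from Step 1, and each $\lambda=0$ by a small positive value. We obtain a finite stage with $0<\lambda_n\le k^{-1/2}$, at whose end $\langle x_n,w\rangle>\frac1{20}$. This inequality persists when $\|T-T_k\|\le\eta_k$, for some $\eta_k>0$. Put $\varepsilon_k=\min\{1,\eta_2,\dots,\eta_k\}$.

**Step 3: Conclusion.** The final $T$ satisfies $\|T-T_k\|\le\eta_k$ for all $k\ge2$. Hence $\langle x_n,w\rangle>\frac1{20}$ infinitely often.

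Each stage has $\alpha$-sum $1$, and $\alpha_n,\lambda_n\to0$. Each step with $\alpha=k^{-2}$ is followed by one with $\lambda^2=k^{-1}$ before the next positive $\alpha$. So an interval $J$ starting in stage $k$ satisfies $\alpha(J)\le k^{-2}+\lambda^2(J)/k$. Thus $\alpha\prec\lambda^2$. ∎

## 4 Applications

We first give the exact form of the theorem in [11].

**Corollary 4.1** *Assume (C1)–(C4) and $D\ne\emptyset$, and let $A$ be strongly monotone. Write $VI(D,A)=\{x^*\}$, so that $x^*=P_\Omega u$ whenever $\Omega\ne\emptyset$. Then $x_n\to x^*$ if and only if*
$$\langle(1-\theta^+)Ax^*+\theta^+(x^*-u),\,y-x^*\rangle\ge0\qquad\text{for all }y\in D.$$
*In particular, $x_n\to x^*$ if $\alpha\prec\lambda$.*

**Proof.** We have $\Omega\subset VI(D,A)$. The set of $\theta$ with $p_\theta=x^*$ is an interval containing $0$. So it contains $\theta^-$ as soon as it contains $\theta^+$. Apply Theorem 3.1(c) and Lemma 2.4. ∎

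**Remark 1** The condition $\alpha\prec\lambda$ allows $\alpha_n/\lambda_n$ to be unbounded. For example, take $\lambda_n=n^{-3/4}$, with $\alpha_n=n^{-1/2}$ at perfect squares and $\alpha_n=0$ elsewhere. The interval $[k^2,(k+1)^2)$ has $\alpha$-sum $1/k$ and $\lambda$-sum asymptotic to $2/\sqrt k$.

**Corollary 4.2** *Let $\dim H\ge2$, assume (C1)–(C4), and suppose that $\alpha_n/\lambda_n^2\to\tau\in[0,\infty]$. Then $x_n\to P_\Omega u$ for every problem with $\Omega\ne\emptyset$ if and only if $\tau=0$.*

**Proof.** Sufficiency is Theorem 3.2(a). If $\tau>0$, escaping intervals with $1\le\alpha(J)\le2$ have bounded $\lambda^2$-sums. So $\alpha\prec\lambda^2$ fails, and Theorem 3.3(i) applies. ∎

**Corollary 4.3** *Let $\alpha_n=(n+1)^{-a}$, $\lambda_n=(n+1)^{-b}$ and $\beta_n=\beta\in(0,1)$, where $0<a\le1$ and $b>0$. Assume (C4). For monotone Lipschitz $A$ and $D\ne\emptyset$, the scheme behaves as follows.*

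| Exponents | Behaviour of $\{x_n\}$ |
|---|---|
| $a<b$ | It converges strongly to $P_Du$. |
| $a=b$ | It converges strongly to $p_{1/(1+\beta)}$. |
| $b<a\le2b$ | It diverges for some planar problem with $\Omega\ne\emptyset$. It converges strongly to $P_\Omega u$ if $\Omega\neq\emptyset$ and $A$ is inverse-strongly monotone. |
| $a>2b$ | It converges strongly to $P_\Omega u$ if $\Omega\ne\emptyset$. |

**Proof.** In the first two rows, $\theta^\pm$ equal $1$ and $1/(1+\beta)$ respectively, so Theorem 3.1 applies. In the third row, $\theta^+=0$ and $\alpha_n\ge\lambda_n^2$, so Theorems 3.3(i) and 3.2(c) apply. The last row is Theorem 3.2(a). ∎

**Remark 2** One case is not characterized here: merely monotone $A$ in infinite dimension, when $\alpha_n/\lambda_n^2$ has no limit. For convergence to $P_\Omega u$ on all problems with $\Omega\neq\emptyset$, the condition $\alpha\prec\lambda^2$ is then necessary by Theorem 3.3, but it is not sufficient by Theorem 3.4.
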